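\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\title{An exact Euclidean small-gain theorem for $k$-contraction of a feedback interconnection, with sufficient conditions in $L_p$ norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-contracting system shrinks $k$-dimensional volumes at an exponential rate. For $k=2$ and time-invariant dynamics, this excludes periodic orbits but allows several equilibria. Ofir, Bullo and Margaliot gave a sufficient condition for $2$-contraction of a feedback interconnection of two systems, based on matrix measures of the sub-systems and norms of the couplings. For scaled Euclidean norms and arbitrary $k$, we find a condition that is necessary and sufficient for $k$-contraction of all (possibly time-varying) interconnections obeying given bounds of this kind. For constant bounds it is a single explicit inequality. For $k=2$ it uses the same information as the earlier small-gain condition, and multiplies the admissible loop gain by a factor that can be arbitrarily close to two. The proof compares the system with at most $k$ planar positive systems. We also improve the earlier condition for every $L_p$ norm with $1<p<\infty$, in an explicit range of parameters, and extend it, as a sufficient condition, to every $p$, every $k$ and any number of sub-systems. The results are applied to a FitzHugh--Nagumo network with uncertain couplings.
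\end{abstract}

\section{Introduction}

Models of memory, decision making and biological switching have more than one equilibrium, so they cannot be contracting. They may still be $k$-contracting~\cite{WKM}, meaning that their flow shrinks $k$-dimensional volumes exponentially. The notion goes back to Muldowney and Li~\cite{Mul,LM}, whose results imply that bounded solutions of a time-invariant $2$-contracting system approach the set of equilibria.

A direct test for $k$-contraction involves the $k$-additive compound of the Jacobian, which is a large matrix. For an interconnected system one would rather test the components. Conditions for arbitrary $k$ are known for series connections and skew-symmetric feedback~\cite{OMLS}, and for Lurie systems~\cite{OOM}. For general feedback, the modular results that we know of beyond standard contraction concern $k=2$. Angeli, Martini, Innocenti and Tesi split the $2$-compound equation into blocks and bound their input-output gains by linear matrix inequalities (LMIs), first for two sub-systems~\cite{AMIT1} and then for networks~\cite{AMIT2}.

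The work closest to ours is that of Ofir, Bullo and Margaliot~\cite{OBM}. Their test uses five numbers, computed in a scaled $L_p$ norm. The numbers $h_2$ and $h_0$ bound the matrix measures of the $2$-compounds of the two sub-systems, $h_1$ bounds the sum of their ordinary matrix measures, and $b,c$ bound the norms of the couplings. Their main theorem asks that a $3\times3$ Metzler matrix formed from these numbers be contracting. For constant $h_0,h_1,h_2<0$ this gives the small-gain condition
\begin{equation}\label{eq:intro}
bc<\Theta\,\frac{h_0h_1h_2}{h_0+h_2},
\end{equation}
with $\Theta=1/2$. It is natural to ask whether the same numbers allow a better test, and what happens for $k>2$. Higher compounds of block matrices are mentioned as a direction for further work in~\cite{OBM,OM}.

This paper makes three contributions. Write $\theta:=h_1/(h_0+h_2)$.
\begin{enumerate}
\item For two sub-systems, $p=2$ and arbitrary $k$, we find the best possible test of this kind (Theorem~\ref{thm:main}). It allows state-dependent bounds, and it holds if and only if every system obeying the bounds, time-varying ones included, is $k$-contracting with the prescribed rate. It contains the case $p=2$ of the main theorem of~\cite{OBM}. For $k=2$, and the constants used in~\cite{OBM}, we have $0<\theta\le1/2$ and the optimal factor in~\eqref{eq:intro} is $\Theta=1-\theta$.
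\item For $k=2$ and any $p$, condition~\eqref{eq:intro} is sufficient with $\Theta=\max\{1/2,\,2^{-|1-2/p|}-\theta\}$ (Theorem~\ref{thm:lp} and Corollary~\ref{cor:lp}). This exceeds $1/2$ when $1<p<\infty$ and $\theta$ is small. The factor $1-\theta$ is not valid for any $p\neq2$, and for $p\in\{1,\infty\}$ the factor $1/2$ is asymptotically optimal as $\theta\to0$ (Proposition~\ref{prop:limit}).
\item We extend the main theorem of~\cite{OBM} to every $k$ and any number of sub-systems, for every $p$ (Theorem~\ref{thm:net}). Here we prove sufficiency only.
\end{enumerate}

The gain over~\cite{OBM} comes from following actual $k$-dimensional subspaces, rather than arbitrary solutions of the compound equation. In the Euclidean case we describe a subspace by its principal angles, as in the classical CS decomposition~\cite{PW}, and compare each angle with a planar system. Reductions to $2\times2$ blocks also appear in sharp eigenvalue perturbation bounds for a fixed partitioned Hermitian matrix~\cite{LL,ZL}. Our comparison concerns non-symmetric, time-varying matrices.

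Throughout, $|\cdot|_p$, $\|\cdot\|_p$ and $\mu_p$ denote the $L_p$ norm, the induced matrix norm and the induced matrix measure, and $1/p+1/q=1$, with $1/\infty=0$. Canonical basis vectors are written $e^i$. A norm is monotonic if $|y_i|\le|w_i|$ for all $i$ implies $|y|\le|w|$. A matrix is Metzler if its off-diagonal entries are non-negative.

Section~\ref{sec:prelim} collects the known tools that we need. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:app} treats a neural network, and Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Compound matrices}
The $k$-multiplicative compound $A^{(k)}$ lists the $k\times k$ minors of $A$ in lexicographic order. For square $A$, the $k$-additive compound is $A^{[k]}:=\frac{d}{d\varepsilon}(I+\varepsilon A)^{(k)}|_{\varepsilon=0}$, and $A^{[0]}:=0$. We use the following standard facts; see, e.g.,~\cite{Mul,WKM}. The map $A\mapsto A^{[k]}$ is linear, $(AB)^{(k)}=A^{(k)}B^{(k)}$, and $(e^{tA})^{(k)}=e^{tA^{[k]}}$. The eigenvalues of $A^{[k]}$ are the sums of $k$ eigenvalues of $A$ with distinct indices. The norm $\|A^{(k)}\|_2$ is the product of the $k$ largest singular values of $A$, and $\mu_2(A^{[k]})$ is the sum of the $k$ largest eigenvalues of $(A+A^T)/2$. Hence, by Ky Fan's principle~\cite{Fan},
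\begin{equation}\label{eq:fan}
\sum_{i=1}^k (u^i)^TAu^i\le\mu_2(A^{[k]})\quad\text{for all orthonormal }u^1,\dots,u^k .
\end{equation}

\subsection{$k$-contraction}
The matrix measure of a norm is $\mu(A):=\lim_{\varepsilon\to0^+}(\|I+\varepsilon A\|-1)/\varepsilon$. It is convex in $A$, and is at least the largest real part of an eigenvalue of $A$. Solutions of $\dot y=Ay+u$ satisfy $D^+|y|\le\mu(A)|y|+|u|$, where $D^+$ is the upper right Dini derivative.

All vector fields below are $C^1$ and have a convex, forward invariant state space. As in~\cite{OBM}, a system with Jacobian $J$ is \emph{$k$-contracting with rate $\eta>0$} if, for some fixed norm, $\mu(J^{[k]})\le-\eta$ at all times and states. This property is unchanged when $J$ is replaced by $TJT^{-1}$ with $T$ constant, since $J^{[k]}$ is then conjugated by $T^{(k)}$.

\subsection{Kronecker products and sums}
The Kronecker sum is $A\oplus B:=A\otimes I+I\otimes B$. The transition matrix of a Kronecker sum is the Kronecker product of the transition matrices, and $\|A\otimes B\|_2=\|A\|_2\|B\|_2$. Up to permutations, $I\otimes A\otimes I$ is block diagonal with all blocks equal to $A$. It therefore has the same $L_p$ norm as $A$ and, for square $A$, the same measure. In particular, $\mu_p(A\oplus B)\le\mu_p(A)+\mu_p(B)$.

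\subsection{Hierarchic norms and extremal norms}
\begin{Lemma}[\cite{Strom,RBS}; see also {\cite[Sec.~II-F]{OBM}}]\label{lem:hier}
Split $y$ into sub-vectors $y^1,\dots,y^s$, and a square matrix $E$ into corresponding blocks $E_{ij}$. Let $|\cdot|_0$ be a monotonic norm on $\R^s$ with measure $\mu_0$, and let $\mu$ be the measure of the norm $|(|y^1|_p,\dots,|y^s|_p)|_0$. If $S\in\R^{s\times s}$ satisfies $S_{ii}\ge\mu_p(E_{ii})$ and $S_{ij}\ge\|E_{ij}\|_p$ for $i\ne j$, then $\mu(E)\le\mu_0(S)$.
\end{Lemma}

The next lemma is the continuous-time form of a construction of Rota and Strang~\cite{RS}.

\begin{Lemma}\label{lem:RS}
Let $\mathcal E$ be a non-empty set of $s\times s$ matrices. There is a norm with $\mu(E)\le-\eta$ for all $E\in\mathcal E$ if and only if there is a constant $L$ such that
\[
\|e^{t_\ell E_\ell}\cdots e^{t_1E_1}\|_2\le Le^{-\eta(t_1+\dots+t_\ell)}
\quad\text{for all }\ell\ge1,\ t_i\ge0,\ E_i\in\mathcal E .
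\]
\end{Lemma}
\begin{IEEEproof}
Necessity follows from $\|e^{tE}\|\le e^{t\mu(E)}$ and the equivalence of norms. Conversely, let $|y|$ be the supremum of $e^{\eta(t_1+\dots+t_\ell)}|e^{t_\ell E_\ell}\cdots e^{t_1E_1}y|_2$ over all such products. This is a norm, with $|y|_2\le|y|\le L|y|_2$. It satisfies $\|e^{tE}\|\le e^{-\eta t}$ for $E\in\mathcal E$ and $t\ge0$, so $\mu(E)\le-\eta$.
\end{IEEEproof}

\section{Main results}\label{sec:main}

We study the interconnection
\begin{equation}\label{eq:sys}
\dot x=f(t,x,z),\qquad \dot z=g(t,x,z),\qquad x\in\R^n,\ z\in\R^m .
\end{equation}
Fix non-singular $T_A\in\R^{n\times n}$ and $T_D\in\R^{m\times m}$. The \emph{scaled Jacobian} is
\[
J=\begin{bmatrix}A&B\\C&D\end{bmatrix}:=
\begin{bmatrix}T_A\frac{\partial f}{\partial x}T_A^{-1}&T_A\frac{\partial f}{\partial z}T_D^{-1}\\[2pt]
T_D\frac{\partial g}{\partial x}T_A^{-1}&T_D\frac{\partial g}{\partial z}T_D^{-1}\end{bmatrix}.
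\]
Since $J^{[n+m]}=\tr A+\tr D$ does not involve the couplings, we fix $1\le k<n+m$. Let
\[
j_0:=\max\{0,k-m\},\qquad j_1:=\min\{k,n\},\qquad r:=j_1-j_0\in\{1,\dots,k\}.
\]
If $k\le\min\{n,m\}$ then simply $j_0=0$ and $j_1=r=k$.

\begin{Definition}
A \emph{bound} is a triple $\delta=(h,b,c)$ with $h=(h_{j_0},\dots,h_{j_1})\in\R^{r+1}$ and $b,c\ge0$. Let $\cJ_p(\delta)$ be the set of block matrices $J$ with
\begin{equation}\label{eq:data}
\mu_p(A^{[j]})+\mu_p(D^{[k-j]})\le h_j\quad(j_0\le j\le j_1),\qquad \|B\|_p\le b,\qquad\|C\|_p\le c .
\end{equation}
For a set $\cD$ of bounds, let $\cJ_p(\cD):=\bigcup_{\delta\in\cD}\cJ_p(\delta)$. A bound is \emph{concave} if $\Delta_j:=h_j-h_{j-1}$ is non-increasing in $j$.
\end{Definition}

Call the bound for which~\eqref{eq:data} holds with equalities the \emph{tight bound} of $J$. For $p=2$ it is concave, because $\Delta_j$ is the $j$th largest eigenvalue of $(A+A^T)/2$ minus the $(k+1-j)$th largest eigenvalue of $(D+D^T)/2$. Thus, for $p=2$, a non-concave bound can be replaced by the set of concave bounds below it without changing the set of matrices.

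With a bound $\delta$ we associate $r$ planar matrices and a $2^r\times2^r$ Metzler matrix:
\begin{equation}\label{eq:G}
M_j(\delta):=\begin{bmatrix}\Delta_j&b\\c&0\end{bmatrix}\quad(j_0<j\le j_1),\qquad
G(\delta):=h_{j_0}I+M_{j_0+1}(\delta)\oplus\dots\oplus M_{j_1}(\delta).
\end{equation}

\begin{Theorem}\label{thm:main}
Let $\cD$ be a non-empty set of concave bounds, and let $\eta>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] There is a norm on $\R^{2^r}$ whose measure satisfies $\mu_0(G(\delta))\le-\eta$ for all $\delta\in\cD$.
\item[(b)] There is a norm whose measure satisfies $\mu(J^{[k]})\le-\eta$ for all $J\in\cJ_2(\cD)$.
\item[(c)] Every system~\eqref{eq:sys} whose scaled Jacobian takes values in $\cJ_2(\cD)$ is $k$-contracting with rate $\eta$.
\end{enumerate}
\end{Theorem}

To test a given system, let $\cD$ be the set of tight bounds of $J(t,x,z)$ and check~(a). If~(a) fails, the given system may still be $k$-contracting with rate $\eta$, but this cannot be deduced from the inclusion $J\in\cJ_2(\cD)$.

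\begin{Remark}\label{rem:compare}
Let $k=2$ and $n,m\ge2$. The matrix $S$ of~\cite[Thm.~17]{OBM} and the matrix $G$ are
\begin{equation}\label{eq:SG}
S=\begin{bmatrix}h_2&2^{1/q}b&0\\2^{1/p}c&h_1&2^{1/p}b\\0&2^{1/q}c&h_0\end{bmatrix},\qquad
G=\begin{bmatrix}h_2&b&b&0\\c&h_1&0&b\\c&0&\hat h&b\\0&c&c&h_0\end{bmatrix},\qquad \hat h:=h_0+h_2-h_1 .
\end{equation}
That theorem gives $2$-contraction with rate $\eta$ if $\mu_0(S)\le-\eta$ for the tight bounds at all states, where $\mu_0$ comes from a monotonic norm. Let $p=2$. Concavity means that $\hat h\le h_1$. Lemma~\ref{lem:hier}, with the partition $\R^4=\R\times\R^2\times\R$, then gives a norm with $\mu(G)\le\mu_0(S)$. So the hypothesis of~\cite{OBM} implies~(a), with the same rate. In effect, $S$ replaces the entry $\hat h$ by the larger number $h_1$.
\end{Remark}

\subsection{Small-gain theorem for $k$-contraction}
For a constant bound, the test is explicit.

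\begin{Corollary}\label{cor:sg}
Let $\delta$ be a concave bound. All systems~\eqref{eq:sys} with scaled Jacobian in $\cJ_2(\delta)$ are $k$-contracting if and only if
\begin{equation}\label{eq:rho}
\varrho(\delta):=\frac{h_{j_0}+h_{j_1}}2+\sum_{j=j_0+1}^{j_1}\sqrt{\frac{(h_j-h_{j-1})^2}{4}+bc}\;<0 .
\end{equation}
In this case every $\eta\in(0,-\varrho(\delta))$ is a valid rate. Otherwise, some linear time-invariant system in this class is not $k$-contracting.
\end{Corollary}

For $k=1$, condition~\eqref{eq:rho} is the usual small-gain condition $h_0,h_1<0$, $bc<h_0h_1$. For $bc=0$ it reads $\max_jh_j<0$, which is the condition of~\cite{OMLS} for series connections.

\subsection{$2$-contraction in $L_p$ norms}
In this subsection $k=2$, $n,m\ge2$, $p\in[1,\infty]$, and $K:=2^{|1-2/p|}$.

\begin{Theorem}\label{thm:lp}
Fix $\xi,\zeta,\eta>0$ and let $\nu:=\min\{2,K(1+\xi\zeta)\}$. Suppose that the scaled Jacobian of~\eqref{eq:sys} takes values in $\cJ_p(\cD)$, and that every bound in $\cD$ satisfies
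\begin{equation}\label{eq:lp}
\max\Big\{h_2+\frac{\nu b}{\xi},\ \ h_1+c\xi+b\zeta,\ \ h_0+\frac{\nu c}{\zeta}\Big\}\le-\eta .
\end{equation}
Then~\eqref{eq:sys} is $2$-contracting with rate $\eta$.
\end{Theorem}

If $\nu=2$, the left side of~\eqref{eq:lp} is the measure of $S$ in~\eqref{eq:SG} for the monotonic norm
\begin{equation}\label{eq:maxnorm}
|y|_0=\max\{2^{1/p}|y_1|/\xi,\ |y_2|,\ 2^{1/p}|y_3|/\zeta\}.
\end{equation}
So, for weighted maximum norms, Theorem~\ref{thm:lp} is the theorem of~\cite{OBM} with $2$ replaced by $\nu$.

\begin{Corollary}\label{cor:lp}
Let $\delta$ be a bound with $h_0,h_1,h_2<0$, and let $\theta:=h_1/(h_0+h_2)$. If
\begin{equation}\label{eq:sglp}
bc<\max\Big\{\frac12,\ \frac1K-\theta\Big\}\frac{h_0h_1h_2}{h_0+h_2},
\end{equation}
then all systems~\eqref{eq:sys} with scaled Jacobian in $\cJ_p(\delta)$ are $2$-contracting. If $p=2$ and $\delta$ is concave (that is, $\theta\le1/2$), the maximum equals $1-\theta$ and~\eqref{eq:sglp} is also necessary.
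\end{Corollary}

\begin{Remark}
For $p=2$, the constants in~\cite[Cor.~19]{OBM} are $h_2=\sup\mu_2(A^{[2]})$, $h_0=\sup\mu_2(D^{[2]})$ and $h_1=\bar a+\bar d$, where $\bar a:=\sup\mu_2(A)$ and $\bar d:=\sup\mu_2(D)$. They are concave, as $h_2\le2\bar a$ and $h_0\le2\bar d$. Corollary~\ref{cor:lp} multiplies the admissible value of $bc$ by $2(1-\theta)$. This factor equals one only when $h_2=2\bar a$ and $h_0=2\bar d$. In that case the condition is $bc<\bar a\bar d$ with $\bar a,\bar d<0$, which already gives $1$-contraction. The improvement is therefore strict whenever the Euclidean condition of~\cite[Cor.~19]{OBM} applies to a system with several equilibria.
\end{Remark}

The restriction to $p=2$ in Theorem~\ref{thm:main} cannot be removed.

\begin{Proposition}\label{prop:limit}
For every $p\ne2$ there is $\tau>0$, with $\tau=1$ for $p\in\{1,\infty\}$, such that the following holds. For every $\theta\in(0,1/2)$ there is a linear time-invariant system with $n=m=2$ that has a non-constant periodic solution, and whose tight bound satisfies $h_0=h_2<0$, $h_1=\theta(h_0+h_2)$ and
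\[
bc=\frac{1-\theta}{1+\tau(1-2\theta)^2}\cdot\frac{h_0h_1h_2}{h_0+h_2}.
\]
This system is not $2$-contracting.
\end{Proposition}

The first factor on the right is smaller than $1-\theta$. For $p\in\{1,\infty\}$ it tends to $1/2$ as $\theta\to0$.

\subsection{Networks of sub-systems}
Consider $\dot x^i=f^i(t,x^1,\dots,x^N)$, with $x^i\in\R^{n_i}$ and $i=1,\dots,N$. Fix $p\in[1,\infty]$, $1\le k\le\sum_in_i$ and non-singular matrices $T_i$, and let $J_{ij}:=T_i\frac{\partial f^i}{\partial x^j}T_j^{-1}$. Let $\cK$ be the set of integer vectors $\kappa$ with $0\le\kappa_i\le n_i$ and $\sum_i\kappa_i=k$. Define a Metzler matrix $S(t,x)$, indexed by $\cK$, by
\begin{equation}\label{eq:Snet}
S_{\kappa,\kappa}:=\sum_{i=1}^N\mu_p\big(J_{ii}^{[\kappa_i]}\big),\qquad
S_{\kappa+e^i-e^j,\,\kappa}:=(\kappa_i+1)^{1/q}\,\kappa_j^{1/p}\,\|J_{ij}\|_p ,
\end{equation}
where $i\ne j$ and $\kappa+e^i-e^j\in\cK$. All other entries are zero.

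\begin{Theorem}\label{thm:net}
If the measure $\mu_0$ of some monotonic norm satisfies $\mu_0(S(t,x))\le-\eta<0$ for all $t,x$, then the network is $k$-contracting with rate $\eta$.
\end{Theorem}

The order of $S$ is at most $\binom{N+k-1}{k}$, whatever the dimensions $n_i$. For $N=k=2$ and $n_1,n_2\ge2$, it is the matrix $S$ in~\eqref{eq:SG}, and Theorem~\ref{thm:net} becomes~\cite[Thm.~17]{OBM}.

\section{Proof of the main results}\label{sec:proof}

Theorem~\ref{thm:main} rests on an upper bound for the growth of volumes and on a family of systems that attains it. We prove these first.

\subsection{Comparison with planar systems}
Let $\delta(t)$, $t\in[0,T]$, be piecewise constant with finitely many pieces. Let $\Psi_j(t)$ and $\Gamma(t)$ be the transition matrices, from time $0$, of $M_j(\delta(t))$ and $G(\delta(t))$. By~\eqref{eq:G},
\begin{equation}\label{eq:Gamma}
\|\Gamma(T)\|_2=\exp\Big(\int_0^Th_{j_0}\,dt\Big)\prod_{j=j_0+1}^{j_1}\|\Psi_j(T)\|_2 .
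\end{equation}

\begin{Proposition}\label{prop:comp}
Suppose that $\delta(t)$ is concave for all $t$, and that $J(t)\in\cJ_2(\delta(t))$ is piecewise constant with finitely many pieces. Then the transition matrix $\Phi$ of $J$ satisfies $\|\Phi(T)^{(k)}\|_2\le\|\Gamma(T)\|_2$.
\end{Proposition}

\begin{IEEEproof}
\emph{Step 1: a moving frame.}
Let the columns of $F_0$ be orthonormal right singular vectors of $\Phi(T)$ for its $k$ largest singular values. Put $F(t):=\Phi(t)F_0$ and $v:=(\det F^TF)^{1/2}$. Then $v(0)=1$ and $v(T)=\|\Phi(T)^{(k)}\|_2$.

Let $U:=F(F^TF)^{-1/2}$ and $\Pi:=\diag(I_n,0_m)$. Write the eigenvalues of $U^T\Pi U$ as $\cos^2\varphi_i$, where $0\le\varphi_1\le\dots\le\varphi_k\le\pi/2$. These principal angles are continuous in $t$. As $\Pi$ has rank $n$ and $I-\Pi$ has rank $m$,
\begin{equation}\label{eq:frozen}
\varphi_i\equiv0\ \text{ for } i\le j_0,\qquad \varphi_i\equiv\pi/2\ \text{ for } i>j_1 .
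\end{equation}
Set $\alpha_i:=\cos\varphi_i$ and $\beta_i:=\sin\varphi_i$.

On a piece where $J$ is constant, $U$ is the restriction of a real analytic function on $\R$. By Rellich's theorem~\cite[Ch.~II, \S6]{Kato}, a real symmetric matrix that is analytic in a real parameter is diagonalized by an analytic orthogonal matrix. Let $O(t)$ be such a matrix for $U^T\Pi U$, and let $W:=UO$. Two analytic functions are either identical or agree at only finitely many points of a compact interval. Hence, deleting finitely many points from $[0,T]$ leaves open intervals on each of which, after a fixed permutation of the columns of $W$:
\begin{itemize}
\item $J$ and $\delta$ are constant, $W$ is analytic, $W^TW=I_k$ and $W^T\Pi W=\diag(\alpha_1^2,\dots,\alpha_k^2)$;
\item each $\alpha_i$ and each $\beta_i$ is either identically zero or everywhere positive, and so is differentiable.
\end{itemize}

Fix such an interval, and split the $i$th column of $W$ into $x^i\in\R^n$ and $z^i\in\R^m$. The $x^i$ are pairwise orthogonal with $|x^i|_2=\alpha_i$, and the $z^i$ are pairwise orthogonal with $|z^i|_2=\beta_i$. Write $F=WR$ with $R$ invertible, and let $H:=\dot RR^{-1}$. Since $v=|\det R|$,
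\[
\dot W=JW-WH,\qquad \frac{d}{dt}\log v=\tr H .
\]
Multiply the first equation on the left by $W^T\Pi$ and by $W^T(I-\Pi)$, and take diagonal entries. This gives
\[
\alpha_i\dot\alpha_i=(x^i)^T(Ax^i+Bz^i)-H_{ii}\alpha_i^2,\qquad
\beta_i\dot\beta_i=(z^i)^T(Cx^i+Dz^i)-H_{ii}\beta_i^2 .
\]
Let $\hat a_i:=(x^i)^TAx^i/\alpha_i^2$ and $\hat d_i:=(z^i)^TDz^i/\beta_i^2$, each defined as zero if its denominator vanishes. Then
\begin{equation}\label{eq:planar}
\dot\alpha_i\le(\hat a_i-H_{ii})\alpha_i+b\beta_i,\qquad
\dot\beta_i\le(\hat d_i-H_{ii})\beta_i+c\alpha_i .
\end{equation}
If $\alpha_i\equiv0$ or $\beta_i\equiv0$, the corresponding inequality holds trivially.

\emph{Step 2: ordered weights.}
Choose $0<\psi_{j_0+1}\le\dots\le\psi_{j_1}<\pi/2$. For $j_0<i\le j_1$, solve on $[0,T]$ the adjoint equation of $M_i$:
\begin{equation}\label{eq:adj}
\dot P_i=-\Delta_iP_i-cQ_i,\qquad \dot Q_i=-bP_i,\qquad (P_i,Q_i)(T)=(\cos\psi_i,\sin\psi_i).
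\end{equation}
In reversed time $s=T-t$ this system is Metzler, so $P_i,Q_i>0$. The ratio $\rho_i:=Q_i/P_i$ satisfies $d\rho_i/ds=b-\Delta_i\rho_i-c\rho_i^2$. Thus, for $j_0<i<j_1$,
\[
\frac{d}{ds}(\rho_{i+1}-\rho_i)=-\big(\Delta_i+c(\rho_i+\rho_{i+1})\big)(\rho_{i+1}-\rho_i)+(\Delta_i-\Delta_{i+1})\rho_{i+1}.
\]
The last term is non-negative by concavity, and $\rho_i\le\rho_{i+1}$ at $s=0$. It follows that $\rho_i\le\rho_{i+1}$ on all of $[0,T]$.

Set $(P_i,Q_i):=(1,0)$ for $i\le j_0$ and $(P_i,Q_i):=(0,1)$ for $i>j_1$. For $i=1,\dots,k$ define
\[
\ell_i:=P_i\alpha_i+Q_i\beta_i>0,\qquad \omega_i:=P_i\alpha_i/\ell_i .
\]
By~\eqref{eq:frozen}, $\omega_i=1$ for $i\le j_0$ and $\omega_i=0$ for $i>j_1$, and in both cases $\ell_i\equiv1$. For the other indices, $\omega_i=(1+\rho_i\tan\varphi_i)^{-1}$, read as zero if $\varphi_i=\pi/2$. Therefore
\begin{equation}\label{eq:order}
\omega_0:=1\ge\omega_1\ge\dots\ge\omega_k\ge\omega_{k+1}:=0 .
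\end{equation}

\emph{Step 3: a differential inequality.}
Differentiate $\ell_i$ using~\eqref{eq:planar} and~\eqref{eq:adj}. The terms with $b$ and $c$ cancel, and for $j_0<i\le j_1$ we obtain
\[
H_{ii}+\dot\ell_i/\ell_i\le\omega_i\hat a_i+(1-\omega_i)\hat d_i-\omega_i\Delta_i .
\]
For the remaining indices, \eqref{eq:frozen} and~\eqref{eq:planar} give the same inequality without its last term.

Let $\pi_j:=\omega_j-\omega_{j+1}$ for $j_0\le j\le j_1$. These numbers are non-negative by~\eqref{eq:order}, they sum to one, and $\omega_i=\sum_{j\ge i}\pi_j$. Summing over $i$ shows that $\Lambda:=\log(v\,\ell_1\cdots\ell_k)$ satisfies
\[
\dot\Lambda\le h_{j_0}+\sum_{j=j_0}^{j_1}\pi_j\Big(\sum_{i\le j}\hat a_i+\sum_{i>j}\hat d_i-h_j\Big).
\]
Suppose that $\pi_j>0$. Then $\omega_i>0$ for $i\le j$, and $\omega_i<1$ for $i>j$. So $x^1,\dots,x^j$ and $z^{j+1},\dots,z^k$ are non-zero, and normalizing them gives two orthonormal families. By~\eqref{eq:fan} and~\eqref{eq:data},
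\[
\sum_{i\le j}\hat a_i+\sum_{i>j}\hat d_i\le\mu_2(A^{[j]})+\mu_2(D^{[k-j]})\le h_j .
\]
Thus $\dot\Lambda\le h_{j_0}$ outside a finite set.

\emph{Step 4: integration.}
The function $\Lambda$ is continuous on $[0,T]$, so $\Lambda(T)\le\Lambda(0)+\int_0^Th_{j_0}\,dt$. For $j_0<i\le j_1$, the row vector $(P_i,Q_i)(0)$ equals $(\cos\psi_i,\sin\psi_i)\Psi_i(T)$, and so $\ell_i(0)\le\|\Psi_i(T)\|_2$. By~\eqref{eq:Gamma},
\[
v(T)\prod_{i=j_0+1}^{j_1}\cos\big(\psi_i-\varphi_i(T)\big)\le\|\Gamma(T)\|_2 .
\]
Take $\psi_i=(1-\varepsilon)\varphi_i(T)+\varepsilon\pi/4$ and let $\varepsilon\to0^+$.
\end{IEEEproof}

\subsection{Systems that attain the bound}
\begin{Proposition}\label{prop:ext}
To every concave bound $\delta$ one can assign a matrix $J_\delta\in\cJ_2(\delta)$ so that Proposition~\ref{prop:comp} holds with equality whenever $J(t)=J_{\delta(t)}$.
\end{Proposition}
\begin{IEEEproof}
Choose $a_1\ge\dots\ge a_n$ and $d_1\ge\dots\ge d_m$ with
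\[
h_j=\sum_{i\le j}a_i+\sum_{i\le k-j}d_i\qquad(j_0\le j\le j_1).
\]
Such numbers exist. Indeed, put $\Delta_i:=\Delta_{j_0+1}$ for $i\le j_0$ and $\Delta_i:=\Delta_{j_1}$ for $i>j_1$, and take $d_i=d$ and $a_i=d+\Delta_i$, where $d:=(h_{j_0}-j_0\Delta_{j_0+1})/k$.

Let $E\in\R^{n\times m}$ have ones in the positions $(i,k+1-i)$, $j_0<i\le j_1$, and zeros elsewhere. Define
\[
J_\delta:=\begin{bmatrix}\diag(a_1,\dots,a_n)&bE\\cE^T&\diag(d_1,\dots,d_m)\end{bmatrix}\in\cJ_2(\delta).
\]
After a permutation that does not depend on $\delta$, this matrix is block diagonal. For $j_0<i\le j_1$, the coordinates $(x_i,z_{k+1-i})$ form the block $d_{k+1-i}I_2+M_i(\delta)$. All other blocks are scalars.

Select the $r$ planar blocks, the scalar blocks of $x_1,\dots,x_{j_0}$, and the scalar blocks of $z_1,\dots,z_{k-j_1}$. These are $k$ distinct blocks. The norms of the corresponding blocks of $\Phi(T)$ are $k$ of its singular values, so
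\[
\|\Phi(T)^{(k)}\|_2\ge\exp\Big(\int_0^T\Big(\sum_{i\le j_0}a_i+\sum_{i\le k-j_0}d_i\Big)dt\Big)\prod_{i=j_0+1}^{j_1}\|\Psi_i(T)\|_2=\|\Gamma(T)\|_2 .
\]
The opposite inequality is Proposition~\ref{prop:comp}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:sg}}
A finite product of matrices $e^{tJ^{[k]}}$, with $J\in\cJ_2(\cD)$ and $t\ge0$, equals $\Phi(T)^{(k)}$ for a piecewise constant $J(t)$. By Proposition~\ref{prop:comp}, its norm is at most that of a product of matrices $e^{tG(\delta)}$, $\delta\in\cD$, with the same total time. By Proposition~\ref{prop:ext}, the norm of every product of the second kind is attained in this way. Lemma~\ref{lem:RS} now shows that (a) and (b) are equivalent. Clearly (b) implies~(c).

Assume (c). Each set $\cJ_2(\delta)$ is convex and contains $-\lambda I$ for all large $\lambda$. Hence any two points of $\cJ_2(\cD)$ are joined by a polygonal path in this set. Join consecutive members of a dense sequence by such paths, and traverse each segment in unit time, with zero velocity at its ends. This gives a $C^1$ curve $J:[0,\infty)\to\cJ_2(\cD)$ with dense range. Applying (c) to the linear system with scaled Jacobian $J(t)$ gives a norm with $\mu(J(t)^{[k]})\le-\eta$ for all $t$. Since $\mu$ is continuous, (b) follows. This proves Theorem~\ref{thm:main}.

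The eigenvalues of $M_j(\delta)$ are $\Delta_j/2\pm(\Delta_j^2/4+bc)^{1/2}$. So $G(\delta)$ has real eigenvalues, the largest of which is $\varrho(\delta)$. If $0<\eta<-\varrho(\delta)$, then (a) holds for $\cD=\{\delta\}$ by Lemma~\ref{lem:RS}. If $\varrho(\delta)\ge0$, Proposition~\ref{prop:ext} gives $\|e^{tJ_\delta^{[k]}}\|_2=\|e^{tG(\delta)}\|_2\ge1$ for all $t\ge0$. The linear system with scaled Jacobian $J_\delta$ is then not $k$-contracting. This proves Corollary~\ref{cor:sg}.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:net}}
We follow the hierarchic approach of~\cite{OBM}. Let $\bar n:=\sum_in_i$ and $J:=(J_{ij})$. A vector $y\in\R^{\binom{\bar n}{k}}$ is indexed by increasing $k$-tuples. Extend it to an antisymmetric array $\hat y$, indexed by $\{1,\dots,\bar n\}^k$. The array associated with $J^{[k]}y$ is $J^{\oplus k}\hat y$, where $J^{\oplus k}$ is the $k$-fold Kronecker sum; see, e.g.,~\cite{OM}.

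For $\kappa\in\cK$, let $y^\kappa$ collect the entries of $y$ whose tuple has $\kappa_i$ indices in sub-system $i$, for each $i$. This partitions $J^{[k]}$ into blocks $E_{\kappa',\kappa}$. A word $w\in\{1,\dots,N\}^k$ has \emph{type} $\kappa$ if each letter $i$ occurs $\kappa_i$ times. Let $\hat y_w$ be the sub-array whose $\ell$th index ranges over sub-system $w_\ell$. If $w$ has type $\kappa$, then $\hat y_w$ consists of zeros and of the entries of $y^\kappa$, each repeated $\kappa!:=\prod_i\kappa_i!$ times up to sign. Hence
\begin{equation}\label{eq:count}
|\hat y_w|_p=(\kappa!)^{1/p}|y^\kappa|_p .
\end{equation}
Let $w[\ell\to j]$ be $w$ with its $\ell$th letter replaced by $j$. Then
\begin{equation}\label{eq:words}
(J^{\oplus k}\hat y)_w=\sum_{\ell=1}^k\sum_{j=1}^N(I\otimes J_{w_\ell j}\otimes I)\,\hat y_{w[\ell\to j]},
\end{equation}
where $J_{w_\ell j}$ acts on the $\ell$th index.

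Let $y$ vanish outside $y^\kappa$, and let $w$ be the non-decreasing word of type $\kappa'\in\cK$. A term of~\eqref{eq:words} can be non-zero only if $w[\ell\to j]$ has type $\kappa$. If $\kappa'=\kappa$, this forces $j=w_\ell$. So $E_{\kappa,\kappa}=J_{11}^{[\kappa_1]}\oplus\dots\oplus J_{NN}^{[\kappa_N]}$, and $\mu_p(E_{\kappa,\kappa})\le S_{\kappa,\kappa}$.

If $\kappa'=\kappa+e^i-e^j$ with $i\neq j$, there is one such term for each of the $\kappa_i+1$ occurrences of $i$ in $w$. By~\eqref{eq:count},
\[
(\kappa'!)^{1/p}\,|E_{\kappa',\kappa}y^\kappa|_p\le(\kappa_i+1)\,\|J_{ij}\|_p\,(\kappa!)^{1/p}\,|y^\kappa|_p .
\]
Since $\kappa!/\kappa'!=\kappa_j/(\kappa_i+1)$, we get $\|E_{\kappa',\kappa}\|_p\le S_{\kappa',\kappa}$. All other blocks vanish. Lemma~\ref{lem:hier} gives a fixed norm with $\mu(J^{[k]})\le\mu_0(S)\le-\eta$.\hfill\IEEEQED

\subsection{Bounds on the blocks in $L_p$ norms}
For a skew-symmetric matrix $X$, let $\vec X$ list its entries above the diagonal. For any matrix $Y$, let
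\[
\|Y\|_*:=\max\{\phi^TY\chi:\ |\phi|_q=|\chi|_q=1\}.
\]
This is the norm of $Y$, and also of $Y^T$, as a map from $L_q$ to $L_p$. Note that $\|uv^T\|_*=|u|_p|v|_p$ and $\|EYF^T\|_*\le\|E\|_p\|Y\|_*\|F\|_p$. Write $u\wedge v:=uv^T-vu^T$ and $K_p:=\max\{1,2^{1-2/p}\}$, so that $K_pK_q=K$.

\begin{Lemma}\label{lem:wedge}
If $X=u\wedge v$ then $|\vec X|_p\le K_p|u|_p|v|_p$. Every skew-symmetric $X$ satisfies $\|X\|_*\le K_q|\vec X|_p$.
\end{Lemma}
\begin{IEEEproof}
For complex vectors, the first inequality holds with constant $1$ for $p=1$ and constant $2$ for $p=\infty$ by the triangle inequality. It holds with constant $1$ for $p=2$ by Lagrange's identity. By the bilinear Riesz--Thorin theorem~\cite[Thms.~4.4.1 and~5.1.1]{BL}, the best constant is log-convex in $1/p$, so it is at most $K_p$. For the second inequality, write $\phi^TX\chi=\sum_{i<j}X_{ij}(\phi\wedge\chi)_{ij}$. Now use H\"older's inequality and the first inequality with exponent $q$.
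\end{IEEEproof}

Given $w^1,w^2\in\R^{n+m}$, with components $x^i\in\R^n$ and $z^i\in\R^m$, write
\begin{equation}\label{eq:XYZ}
w^1\wedge w^2=\begin{bmatrix}X&Y\\-Y^T&Z\end{bmatrix},\qquad
X=x^1\wedge x^2,\quad Z=z^1\wedge z^2,\quad Y=x^1(z^2)^T-x^2(z^1)^T .
\end{equation}
These blocks are linked by the Pl\"ucker relations. The next lemma uses them to control the distance of $Y$ from a matrix of rank one. The constant $K$ is familiar from estimates of projections onto hyperplanes of $L_p$~\cite{Rol}.

\begin{Lemma}\label{lem:split}
In~\eqref{eq:XYZ}, let $y:=\|Y\|_*$. Then $Y=Y_1+Y_2$, where $Y_1,Y_2$ have rank at most one and
\[
\|Y_1\|_*\le y,\qquad \|Y_2\|_*\le Ky,\qquad y\,\|Y_2\|_*\le K_q^2\,|\vec X|_p|\vec Z|_p .
\]
\end{Lemma}
\begin{IEEEproof}
We may assume that $y>0$. Choose $\phi,\chi$ with $|\phi|_q=|\chi|_q=1$ and $\phi^TY\chi=y$. Let $u:=Y\chi/y$, so that $|u|_p\le1$ and $\phi^Tu=1$. Put $Y_1:=u\phi^TY$ and $Y_2:=Y-Y_1$. Then $\|Y_1\|_*\le y$.

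With $s_i:=\phi^Tx^i$ and $t_i:=\chi^Tz^i$, we have $y=s_1t_2-s_2t_1$, $Y\chi=t_2x^1-t_1x^2$ and $Y^T\phi=s_1z^2-s_2z^1$. Expanding gives
\[
yY_2=yY-(Y\chi)(Y^T\phi)^T=(s_2x^1-s_1x^2)(t_2z^1-t_1z^2)^T=(X\phi)(Z\chi)^T .
\]
So $Y_2$ has rank at most one, and Lemma~\ref{lem:wedge} gives the third inequality. Finally, let $|\chi'|_q=1$ and $v:=Y\chi'$. Then $Y_2\chi'=v-u\phi^Tv=(v\wedge u)\phi$. By Lemma~\ref{lem:wedge}, $|Y_2\chi'|_p\le K_qK_p|v|_p|u|_p\le Ky$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:lp} and Corollary~\ref{cor:lp}}
If $\nu=2$, Theorem~\ref{thm:lp} follows from Theorem~\ref{thm:net} with the norm~\eqref{eq:maxnorm}. So assume that $\nu=K(1+\xi\zeta)<2$. As $K\ge1$, this implies $K\xi\zeta<1$. On skew-symmetric matrices, partitioned as in~\eqref{eq:XYZ}, define the norm
\[
V:=\max\{V_X,V_Y,V_Z\},\qquad V_X:=K_q|\vec X|_p/\xi,\quad V_Y:=\|Y\|_*,\quad V_Z:=K_q|\vec Z|_p/\zeta .
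\]
We claim that, for a matrix of the form $w^1\wedge w^2$, the splitting in Lemma~\ref{lem:split} satisfies
\begin{equation}\label{eq:nuclear}
\|Y_1\|_*+\|Y_2\|_*\le(1+\xi\zeta)V .
\end{equation}
By homogeneity, take $V=1$, and let $y':=\|Y_2\|_*$. Then $y\le1$, $yy'\le\xi\zeta$ and $(y')^2\le Kyy'<1$. Hence $(1-y)(1-y')\ge0$. This gives $y+y'\le1+yy'\le1+\xi\zeta$, which proves~\eqref{eq:nuclear}.

Now let $w^1,w^2$ solve $\dot w=J(t)w$, where $J(t)\in\cJ_p(\cD)$ is piecewise constant. As in~\cite{AMIT1}, the blocks in~\eqref{eq:XYZ} satisfy
\begin{align*}
\dot X&=AX+XA^T+(YB^T-BY^T),\\
\dot Y&=AY+YD^T+XC^T+BZ,\\
\dot Z&=DZ+ZD^T+(CY-Y^TC^T).
\end{align*}
The map $X\mapsto AX+XA^T$ acts on $\vec X$ as $A^{[2]}$, and likewise for $Z$. The map $Y\mapsto AY+YD^T$ generates the flow $e^{tA}Y(e^{tD})^T$, so its measure with respect to $\|\cdot\|_*$ is at most $\mu_p(A)+\mu_p(D)\le h_1$.

A summand $uv^T$ of $Y$ contributes $u\wedge(Bv)$ to $YB^T-BY^T$, and $(Cu)\wedge v$ to $CY-Y^TC^T$. Lemma~\ref{lem:wedge} and~\eqref{eq:nuclear} therefore yield
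\[
D^+V_X\le h_2V_X+\frac{\nu b}{\xi}V,\qquad
D^+V_Y\le h_1V_Y+(c\xi+b\zeta)V,\qquad
D^+V_Z\le h_0V_Z+\frac{\nu c}{\zeta}V .
\]
Only those of $V_X,V_Y,V_Z$ that equal $V$ affect $D^+V$. So~\eqref{eq:lp} gives $D^+V\le-\eta V$, and $V(T)\le e^{-\eta T}V(0)$.

Each column of $\Phi(T)^{(2)}$ lists the entries above the diagonal of some matrix $(\Phi(T)e^i)\wedge(\Phi(T)e^j)$. By the equivalence of norms, $\|\Phi(T)^{(2)}\|_2\le Le^{-\eta T}$, with $L$ independent of $T$ and $J(\cdot)$. Lemma~\ref{lem:RS} completes the proof of Theorem~\ref{thm:lp}.

We turn to Corollary~\ref{cor:lp}. Since~\eqref{eq:sglp} is strict, we may enlarge $b,c$ slightly and assume that they are positive. Let $\Theta$ be the maximum in~\eqref{eq:sglp} and $\nu_0:=1/\Theta$, so that $\nu_0bc<\theta h_0h_2$. Put $\xi:=\lambda\nu_0b/|h_2|$ and $\zeta:=\lambda\nu_0c/|h_0|$. For $\lambda=1$, and hence for some $\lambda>1$,
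\[
c\xi+b\zeta<|h_1|,\qquad \xi\zeta<\nu_0\theta .
\]
If $\Theta=1/2$ then $\nu\le2=\nu_0$. Otherwise $\nu\le K(1+\nu_0\theta)=K\nu_0(\Theta+\theta)=\nu_0$. In both cases the three terms in~\eqref{eq:lp} are negative, and Theorem~\ref{thm:lp} applies.

For necessity, let $p=2$ and $\theta\le1/2$. Put $\sigma:=-(h_0+h_2)>0$, and let $\hat h<0$ be as in~\eqref{eq:SG}. The right side of~\eqref{eq:sglp} is $h_0h_1h_2\hat h/\sigma^2$, and
\[
\sigma\Delta_1=h_0\hat h-h_1h_2,\qquad \sigma\Delta_2=h_0h_1-h_2\hat h .
\]
When $bc=h_0h_1h_2\hat h/\sigma^2$, it follows that
\[
\sigma\sqrt{\Delta_1^2+4bc}+\sigma\sqrt{\Delta_2^2+4bc}=(h_0\hat h+h_1h_2)+(h_0h_1+h_2\hat h)=\sigma^2,
\]
that is, $\varrho(\delta)=0$. As $\varrho$ is strictly increasing in $bc$, conditions~\eqref{eq:sglp} and~\eqref{eq:rho} are equivalent. Corollary~\ref{cor:sg} finishes the proof.\hfill\IEEEQED

\subsection{Proof of Proposition~\ref{prop:limit}}
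We first find $u,v,\phi,\chi\in\R^2$ with
\[
|u|_p=|v|_p=|\phi|_q=|\chi|_q=\phi^Tu=\chi^Tv=1,\qquad \tau:=-(\phi^Tv)(\chi^Tu)>0 .
\]
For $p=1$, take $u=e^1$, $v=e^2$, $\phi=(1,1)$ and $\chi=(-1,1)$, so that $\tau=1$. For $p=\infty$, exchange the roles of $(u,v)$ and $(\phi,\chi)$. For the other values $p\ne2$, choose $t$ strictly between $2^{p-1}$ and $2^{1/(p-1)}$. Let $u,\phi,v,\chi$ be the normalizations of $(2,1)$, $(2^{p-1},1)$, $(1,-t)$, $(1,-t^{p-1})$, respectively. Then $\tau>0$, because $2^{p-1}-t$ and $2-t^{p-1}$ have opposite signs.

The projections $P:=u\phi^T$ and $Q:=v\chi^T$ have norm one and an eigenvalue one, so $\mu_p(P)=\mu_p(Q)=1$. Define
\[
s:=\frac1{1-2\theta},\qquad \gamma^2:=\frac{s^2-1}{4(1+\tau/s^2)},\qquad
J:=\begin{bmatrix}P&\gamma I_2\\\gamma I_2&Q\end{bmatrix}-\frac{s+1}2I_4 .
\]
The tight bound of $J$ has $h_0=h_2=-s$, $h_1=1-s=-2\theta s$ and $bc=\gamma^2$. Since $(s^2-1)/4=\theta(1-\theta)s^2$, this is the stated value of $bc$.

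Let $\lambda':=\lambda+(s+1)/2$. Using $\tr(PQ)=-\tau$, we get
\[
\det(\lambda I_4-J)=\det\big((\lambda'I_2-P)(\lambda'I_2-Q)-\gamma^2I_2\big)=\big(\lambda'(\lambda'-1)-\gamma^2\big)^2+\gamma^2\tau .
\]
For $\lambda=\pm\mathrm i\gamma\sqrt\tau/s$ we have $\lambda'(\lambda'-1)=\gamma^2\pm\mathrm i\gamma\sqrt\tau$, so the determinant vanishes. Thus $\dot w=Jw$ has a non-constant periodic solution, and zero is an eigenvalue of $J^{[2]}$.\hfill\IEEEQED

\section{An application: $k$-contraction in a FitzHugh--Nagumo network with uncertain couplings}\label{sec:app}

Consider $N$ diffusively coupled neurons, with voltages $x\in\R^N$ and recovery variables $z\in\R^N$:
\begin{equation}\label{eq:fhn}
\dot x=a\big(x-\tfrac13x^3-Lx\big)+u(z),\qquad \dot z=-dz+v(x).
\end{equation}
Here $a,d>0$, the cube is taken entrywise, and $L$ is a symmetric graph Laplacian with eigenvalues $0=\lambda_1\le\dots\le\lambda_N$. The diffusive network in~\cite{OBM} has $u(z)=az$ and $\partial v/\partial x=-I_N/a$. That particular coupling is skew-symmetric after scaling, and so needs no gain restriction~\cite{OMLS}. We assume only that $u$ and $v$ are $C^1$, with Euclidean Lipschitz constants at most $b$ and $c$.

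\begin{Corollary}\label{cor:fhn}
Let $1\le k\le N$ and $a_i:=a(1-\lambda_i)$. The network~\eqref{eq:fhn} is $k$-contracting for all such $u,v$ if and only if
\begin{equation}\label{eq:fhncond}
\sum_{i=1}^k\Big(a_i-d+\sqrt{(a_i+d)^2+4bc}\Big)<0 .
\end{equation}
\end{Corollary}
\begin{IEEEproof}
Take $T_A=T_D=I_N$. Then $A=a(I_N-L-\diag(x_i^2))\preceq a(I_N-L)$ and $D=-dI_N$. So~\eqref{eq:data} holds, for $p=2$, with the concave sequence $h_j=a_1+\dots+a_j-(k-j)d$. The left side of~\eqref{eq:fhncond} is $2\varrho(\delta)$, and Corollary~\ref{cor:sg} gives sufficiency.

For necessity, take $u(z)=bz$ and $v(x)=cx$. The Jacobian at the origin is similar to the direct sum of the matrices $\left[\begin{smallmatrix}a_i&b\\c&-d\end{smallmatrix}\right]$, $i=1,\dots,N$. Hence $\varrho(\delta)$ is an eigenvalue of its $k$-additive compound.
\end{IEEEproof}

\begin{Example}
Take $N=2$, $a=5$, $d=6.4$ and $\lambda_2=4$, which correspond to the numerical example of~\cite{OBM}. For $k=2$ we have $(h_0,h_1,h_2)=(-12.8,-1.4,-10)$. The exact condition is $bc<7.377\ldots$, whereas~\eqref{eq:intro} with $\Theta=1/2$ requires $bc<3.929\ldots$.

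Now let $u(z)=\gamma z$ and $v(x)=\gamma x$, with $\gamma>0$. This network has three equilibria with $x_1=x_2$, so it is not contracting. At the origin, for any $p$, $T_A$ and $T_D$, the tight values of the $h_j$ are at least those above, since a matrix measure dominates the real parts of the eigenvalues. Also $\|B\|_p\|C\|_p\ge\|BC\|_p=\gamma^2$. So for $\gamma^2\ge3.93$ the matrix $S$ in~\eqref{eq:SG} is not Hurwitz at the origin, and~\cite[Thm.~17]{OBM} fails for every choice of norms and scalings.

The LMI test of~\cite{AMIT1} requires $\gamma_1^2\eta_1^2+\gamma_2^2\eta_2^2<1$. In the notation of~\eqref{eq:XYZ}, $\gamma_1,\gamma_2$ bound the $\mathcal L_2$ gains from $Y$ to $\vec X$ and to $\vec Z$, and $\eta_1,\eta_2$ are partitioned gains from $(\vec X,\vec Z)$ to $Y$. Evaluate these at the origin, in the coordinates of~\eqref{eq:fhn}. Then $\gamma_1\ge\sqrt2\gamma/10$ and $\gamma_2\ge\sqrt2\gamma/12.8$. The constant inputs $\vec X=\gamma_1$ and $\vec Z=\gamma_2$ produce a steady state $Y$ with Frobenius norm $\gamma(\gamma_1+\gamma_2)(1.4^{-2}+21.4^{-2})^{1/2}$. Its square is a lower bound for $\gamma_1^2\eta_1^2+\gamma_2^2\eta_2^2$, so in these coordinates the test fails for $\gamma^2\ge5.55$. Corollary~\ref{cor:fhn} gives $2$-contraction for all $\gamma^2\le7.37$. On other systems the LMI test may do better, because it uses the entries of the Jacobian and not only the bounds~\eqref{eq:data}.
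\end{Example}

\section{Conclusion}\label{sec:conc}
For two sub-systems and scaled Euclidean norms, the worst growth of $k$-dimensional volumes allowed by the bounds~\eqref{eq:data} is that of a decoupled family of planar positive systems and scalar systems. This yields a small-gain theorem for $k$-contraction that cannot be improved without further information on the system.

Two questions remain open. For $k=2$ and $p\ne2$, the best factor in~\eqref{eq:intro} lies between the values in Corollary~\ref{cor:lp} and Proposition~\ref{prop:limit}, and we have not determined it. For three or more sub-systems we have only the sufficient condition of Theorem~\ref{thm:net}. The proof of Proposition~\ref{prop:comp} does not carry over to that case, since the compressions of three coordinate projections to a subspace need not commute.

\begin{thebibliography}{99}
\bibitem{AMIT1} D.~Angeli, D.~Martini, G.~Innocenti, and A.~Tesi, ``A small-gain theorem for 2-contraction of nonlinear interconnected systems,'' arXiv:2305.03211, 2023.
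\bibitem{AMIT2} D.~Angeli, D.~Martini, G.~Innocenti, and A.~Tesi, ``A small-gain criterion for 2-contraction of large scale interconnected systems,'' arXiv:2411.09550, 2024.
\bibitem{BL} J.~Bergh and J.~L\"ofstr\"om, \emph{Interpolation Spaces: An Introduction}. Springer, 1976.
\bibitem{Fan} K.~Fan, ``On a theorem of Weyl concerning eigenvalues of linear transformations I,'' \emph{Proc. Nat. Acad. Sci. USA}, vol.~35, pp.~652--655, 1949.
\bibitem{Kato} T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd~ed. Springer, 1976.
\bibitem{LL} C.-K.~Li and R.-C.~Li, ``A note on eigenvalues of perturbed Hermitian matrices,'' \emph{Linear Algebra Appl.}, vol.~395, pp.~183--190, 2005.
\bibitem{LM} M.~Y.~Li and J.~S.~Muldowney, ``On R.~A.~Smith's autonomous convergence theorem,'' \emph{Rocky Mountain J. Math.}, vol.~25, 1995.
\bibitem{Mul} J.~S.~Muldowney, ``Compound matrices and ordinary differential equations,'' \emph{Rocky Mountain J. Math.}, vol.~20, pp.~857--872, 1990.
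\bibitem{OBM} R.~Ofir, F.~Bullo, and M.~Margaliot, ``A sufficient condition for 2-contraction of a feedback interconnection,'' arXiv:2408.12790, 2024.
\bibitem{OM} R.~Ofir and M.~Margaliot, ``Multiplicative and additive compounds via Kronecker products and Kronecker sums,'' arXiv:2401.02100, 2024.
\bibitem{OMLS} R.~Ofir, M.~Margaliot, Y.~Levron, and J.-J.~Slotine, ``A sufficient condition for $k$-contraction of the series connection of two systems,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~9, pp.~4994--5001, 2022; arXiv:2105.07678.
\bibitem{OOM} R.~Ofir, A.~Ovseevich, and M.~Margaliot, ``Contraction and $k$-contraction in Lurie systems with applications to networked systems,'' arXiv:2212.13440.
\bibitem{PW} C.~C.~Paige and M.~Wei, ``History and generality of the CS decomposition,'' \emph{Linear Algebra Appl.}, vol.~208/209, pp.~303--326, 1994.
\bibitem{Rol} S.~Rolewicz, ``On projections on subspaces of codimension one,'' \emph{Studia Math.}, vol.~96, pp.~17--19, 1990.
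\bibitem{RS} G.-C.~Rota and G.~Strang, ``A note on the joint spectral radius,'' \emph{Indag. Math.}, vol.~22, pp.~379--381, 1960.
\bibitem{RBS} G.~Russo, M.~di~Bernardo, and E.~D.~Sontag, ``A contraction approach to the hierarchical analysis and design of networked systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, pp.~1328--1331, 2013.
\bibitem{Strom} T.~Str\"om, ``On logarithmic norms,'' \emph{SIAM J. Numer. Anal.}, vol.~12, pp.~741--753, 1975.
\bibitem{WKM} C.~Wu, I.~Kanevskiy, and M.~Margaliot, ``$k$-contraction: theory and applications,'' \emph{Automatica}, vol.~136, art.~110048, 2022.
\bibitem{ZL} L.-H.~Zhang and R.-C.~Li, ``A sharp unitarily invariant norm bound for the off-diagonal block perturbation of a Hermitian matrix,'' arXiv:2608.29009, 2026.
\end{thebibliography}

\end{document}
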